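\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathsf P}
\newcommand{\Ctx}{C_{\mathrm{tx}}}
\newcommand{\Jage}{J_{\mathrm{age}}}
\newcommand{\Jtx}{J_{\mathrm{tx}}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Age-Proportional Sampling and Transmission Is Constant-Factor Optimal in Unknown Reciprocal Gossip Networks with Equal Direct Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter keeps $n$ gossiping receivers up to date with a source. It pays for sampling, for direct transmissions, and for the receivers' Version Age of Information (VAoI). The optimal policy solves a Markov Decision Process (MDP) that is exponentially large in $n$ and depends on the whole gossip topology. We analyze a closed-form \emph{proportional policy}, which serves each receiver with probability proportional to its weighted lag and knows nothing about the topology, the link reliabilities, or the source. Assume that gossip links are reciprocal and that direct links are equally reliable. In the slotted model with Bernoulli versions, where a transmission blocks gossip, we prove that the policy is within an absolute (though large) constant factor of the MDP optimum, for every $n$, topology, source rate and pair of costs. On an \emph{arbitrary} finite version sequence, it costs at most $114$ times as much as any policy that knows the network and the sequence but transmits with probability at most $1/48$ per slot. Under Poisson gossip with instantaneous, non-blocking transmissions, that restriction disappears and the ratio is at most $10$, or $3+2\sqrt2$ when the transmitter is always fresh. Neither link assumption can be dropped from the slotted guarantee for arbitrary sequences. In contrast, serving the oldest receiver can lose a factor $\Omega(\sqrt n/\log n)$.
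\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tatus-update} systems are judged by how closely their receivers follow a changing source. Age of Information \cite{AoI} measures the lag in time, and Version Age of Information (VAoI) \cite{Yates} measures it in source versions. When receivers gossip, one direct transmission can refresh many of them. The transmitter should then place each update where gossip will carry it furthest, and this appears to require a map of the network.

Hasan and Arafa \cite{HA} formulated this control problem as an average-cost Markov Decision Process (MDP). In each slot the transmitter samples the source, transmits to one receiver, or idles, and gossip takes place unless it transmits. They proved that sampling follows a threshold rule. For a fully connected network with identical links, they also proved that a transmission should go to an oldest receiver. The policy itself is computed by value iteration, from known parameters, on a state space exponential in the number $n$ of receivers. They name simple policies for large networks, heterogeneous links, and learning as open directions.

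We show that if gossip links are reciprocal and direct links are equally reliable, then a constant-factor optimal policy needs no map, no optimization and no learning. It suffices to replace ``serve the oldest'' by ``serve at random, in proportion to age.'' The reason is geometric. An injection point is valuable only if many stale receivers lie near it, and such a group attracts the transmissions of the proportional policy. By reciprocity, any member of the group can stand in for the best injection point, at the price of doubling the distances. The difficulty is that gossip distances are random, are shared by successive versions, and are observed by the competing policy as they are realized.

\subsection{Related Works}

Much of the literature on freshness in gossip networks evaluates fixed update rates on a given topology; see \cite{Yates} and the survey \cite{Survey}. Maranzatto and Michelen \cite{MM} traced Poisson gossip backward in time and identified the age with a first-passage time. We use their representation and a slotted analogue of it.

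Controlled gossip networks have been treated as MDPs for a ring \cite{DP}, for two receivers \cite{HA1,HA2}, and for the fully connected network \cite{HA}. These works establish threshold structure. In \cite{MU}, the source rates of a sparse network are tuned by learning. Without gossip, Kadota et al.\ \cite{Kadota} proved performance guarantees for simple schedulers that know the link reliabilities, and competitive algorithms are known for a single link \cite{TCP,TsengHsu}. We know of no earlier guarantee, independent of $n$, for a policy that does not know the gossip topology.

Our closest precedents are in online algorithms. Meyerson \cite{Meyerson} opens a facility with probability proportional to the cost being incurred, and bounds the cost accumulated before the first opening. Our policy and one step of our proof follow this idea. Facility location with delay is studied in \cite{AT}, and Bienkowski et al.\ \cite{BBBM} obtained a constant ratio for a variant with two-sided linear delay. In these problems the metric is deterministic and known to the algorithm, and there is no shared channel. To handle the channel, we borrow two ideas from scheduling: comparison with a slower benchmark \cite{KP}, and weighting jobs by their order of arrival \cite{EP}.

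\subsection{Contributions}

We address the following question:
\begin{quote}
\emph{How well can a transmitter coordinate sampling, transmission and gossip if it sees the current ages but has no model of the network or of the source?}
\end{quote}
The first three results assume reciprocal gossip links and equally reliable direct links. The topology is otherwise arbitrary, and VAoIs are not truncated.

\begin{itemize}
\item On every finite version sequence, the proportional policy is within a factor $114$ of any policy that knows the network and the sequence and transmits with probability at most $1/48$ per slot (Theorem~\ref{thm:arb}). There is no additive term, and hence no learning period.

\item For the Bernoulli source of \cite{HA}, the policy is within an absolute constant factor of the unrestricted MDP optimum (Theorem~\ref{thm:avg}). The constant we obtain is very large. If the link assumptions hold only up to a factor $\kappa$, the bound is multiplied by $\kappa^3$.

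\item Under Poisson gossip with instantaneous transmissions that do not block gossip, the policy is distributed. On every finite version sequence, it is within a factor $10$ of any policy that knows the network and the sequence. The factor is $3+2\sqrt2$ if the transmitter is always fresh (Theorem~\ref{thm:poisson}).

\item Serving an oldest receiver can lose a factor $\Omega(\sqrt n/\log n)$ on a reciprocal network. If either link assumption is dropped, every policy that observes only the ages and is not told the topology can lose a factor $\Omega(n)$ on a single version (Propositions~\ref{prop:oldest} and~\ref{prop:necessary}).
\end{itemize}

\section{System Model}

We use the slotted model of \cite{HA}, extended to arbitrary topologies and receiver weights. There are one source, one transmitter, and receivers $[n]=\{1,\ldots,n\}$. Slots are indexed by $t\ge0$, and $\delta(t)\in\{0,1\}$ indicates whether the source generates a version in slot $t$. Version $\ell=1,2,\ldots$ is generated in slot $g_\ell$. The source is \emph{Bernoulli} if the $\delta(t)$ are i.i.d.\ with mean $\alpha\in(0,1]$. It is a \emph{finite sequence} if $\delta$ is deterministic and has finitely many ones.

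\subsection{System State}

The VAoI of a node is the number of versions by which it trails the source. The state at the beginning of slot $t$ is $s(t)=(v_{tx}(t),v_1(t),\ldots,v_n(t))$, with $s(0)=0$. The transmitter observes it. We do not truncate the VAoIs. A node \emph{holds} version $\ell$ if it has that version or a newer one.

Receiver $i$ has weight $w_i>0$. We write $w(S)=\sum_{i\in S}w_i$, $W=w([n])$, and $S^c=[n]\setminus S$. The total age splits into a part that transmission can remove and a part that needs a sample:
\begin{align}
A=\sum_i w_iv_i=X+Y,\qquad X=\sum_i w_i(v_i-v_{tx}),\qquad Y=Wv_{tx}.
\end{align}

\subsection{Actions and Transitions}

The action of slot $t$ is chosen before $\delta(t)$ is revealed. A \emph{transmission} to receiver $i$ delivers the transmitter's version with probability $p_i>0$. A \emph{sample} gives the transmitter the newest version generated in slots up to and including $t$. The third option is to \emph{idle}.

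Every slot without a transmission contains a \emph{gossip round}. Each receiver $j$ independently passes the version it had at the start of the slot to at most one receiver, which is $i$ with probability $q_{ji}$. Thus $\sum_i q_{ji}\le1$. Receivers keep the newest version they get. Link outcomes are independent across slots and independent of the source. The network of \cite{HA} has $w_i=1$ and $q_{ji}=p_{v,ji}/(n-1)$.

For $\kappa\ge1$, the network is \emph{$\kappa$-balanced} if
\begin{align}
q_{ij}\le\kappa q_{ji}\quad\text{and}\quad p_i\le\kappa p_j\qquad\text{for all } i\ne j.
\end{align}
The case $\kappa=1$ means reciprocal gossip links and equal direct links. Different gossip links may have arbitrarily different strengths, and the network may be disconnected. Sections~\ref{sec:policy}--\ref{sec:avg} assume a $\kappa$-balanced network.

\subsection{Costs}

Slot $t$ costs $A(t+1)$, plus $C_s\ge0$ for a sample or $\Ctx\ge0$ for a transmission. On a finite sequence, the expected total cost of a policy $\pi$ over all slots is $J^\pi=\Jage^\pi+J_s^\pi+\Jtx^\pi$. The three terms are the age, sampling and transmission costs.

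\subsection{Problem Formulation}

For a Bernoulli source, let $\rho^\pi$ be the limit superior, as $H\to\infty$, of the expected cost per slot over the first $H$ slots. The MDP optimum $\rho^\star$ is the infimum of $\rho^\pi$ over randomized, history-dependent policies that know all parameters.

We also compare with stronger policies. A \emph{benchmark} is a randomized policy that knows all parameters, the entire source sequence, and all link outcomes of earlier slots. It is \emph{light} if, for every source sequence and every slot, it transmits with probability at most $1/(48\kappa)$.

\section{The Proportional Policy}
\label{sec:policy}

The proportional policy $\PP$ tosses a fair coin in each slot.
\begin{itemize}
\item On heads, it transmits to receiver $i$ with probability $\dfrac{w_i(v_i-v_{tx})}{X+\Ctx}$, and otherwise idles.
\item On tails, it samples with probability $\dfrac{Y}{Y+C_s}$, and otherwise idles.
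\end{itemize}
Here $0/0=0$. The policy is stationary, takes $O(n)$ operations per slot, and does not use $\alpha$, $p_i$, $q_{ji}$ or $\kappa$. Unless marked otherwise, $A$, $X$ and $Y$ refer to $\PP$.

\begin{lemma}[Action Costs]
\label{lem:action}
On every finite sequence, $J^\PP\le\frac32\Jage^\PP<\infty$.
\end{lemma}

\begin{proof}
The expected action cost in a slot is at most $X/2+Y/2=A/2$. After the last version, only finitely many states are possible and no VAoI increases. In every nonzero state, some VAoI decreases with positive probability. Hence the zero state is reached in finite expected time.
\end{proof}

\begin{lemma}[Sampling Delay]
\label{lem:sampling}
On every finite sequence and for every benchmark $\sigma$,
\begin{align}
\sum_t\E Y(t)\le2\Jage^\sigma+2J_s^\sigma .
\end{align}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}

It remains to bound $\sum_t\E X(t)$, which is where the topology enters.

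\section{A Random Metric for Gossip}

Give each unordered pair $\{j,k\}$ an independent length, geometric on $\{1,2,\ldots\}$ with success probability $\underline q_{jk}=\min\{q_{jk},q_{kj}\}$. The length is infinite if $\underline q_{jk}=0$. Let $d$ be the shortest-path distance, which is symmetric. Write $B(i,r)=\{j:d(i,j)\le r\}$ and $d(S,i)=\min_{j\in S}d(j,i)$, with $d(\emptyset,i)=\infty$.

The next lemma says that gossip is at least as fast as this metric, and that one round gains only a bounded distance.

\begin{lemma}[Gossip and Distance]
\label{lem:metric}
Fix $i\in[n]$ and $O\subseteq[n]$, and suppose that the receivers in $O$ hold a version.
\begin{enumerate}
\item[(a)] The probability that $r$ independent gossip rounds fail to bring it from $O$ to $i$ is at most $\Prob(d(O,i)>r)$.
\item[(b)] Let $O'$ consist of $O$ and the receivers reached from $O$ in one round, independent of $d$. Then
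\begin{align}
\sum_{r\ge0}\Prob\big(d(O',i)\le r<d(O,i)\big)\le2\kappa\,\one\{i\notin O\}.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:metric}.
\end{proof}

\section{A Potential Function Built from the Policy}

We turn the delays of $\PP$ into a lower bound for other policies. Fix a finite sequence, run $\PP$, and draw $d$ independently of the run. For $t>g_\ell$, let $I_\ell(t)$ be the set of receivers holding $\ell$ at the beginning of slot $t$, and put
\begin{align}
a_\ell(t)=w\big(I_\ell(t)^c\big),\qquad A_\ell(t)=\sum_{k\le\ell}a_k(t).
\end{align}
Both are nonincreasing in $t$. The sum of $a_\ell(t)$ over all versions generated before slot $t$ is $A(t)$. Its sum over the versions held by the transmitter is $X(t)$.

New versions compete with old ones for the channel, so we give each version its own clock. Let $U(t)$ be independent uniform variables on $[0,1]$. Version $\ell$ \emph{ticks} in slot $t$ if the transmitter holds it at the beginning of the slot, the coin shows tails, and
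\begin{align}
U(t)\le\gamma_\ell(t)\triangleq\frac{A_\ell(t)+\Ctx}{X(t)+\Ctx}.
\end{align}
We set $\gamma_\ell(t)=1$ if the denominator vanishes. A tick is a gossip slot, and it is decided before the gossip outcome of that slot. If $\ell$ ticks, so does every newer version held by the transmitter. Every version ticks infinitely often, since eventually $X=0$.

For $t>g_\ell$ and $r\ge0$, let $F_\ell(t,r)$ be the set $I_\ell$ at the beginning of the $(r+1)$-th tick of $\ell$ among slots $t,t+1,\ldots$. Define
\begin{align}
\beta_{\ell,i}(t)&=\min\{r\ge0: d(F_\ell(t,r),i)\le2r\},\\
\Phi_\ell(t,O)&=\sum_i w_i\,\E\min\{d(O,i),\beta_{\ell,i}(t)\},\qquad O\subseteq[n].
\end{align}
Since $F_\ell(t,r)$ grows with $r$,
\begin{align}
\beta_{\ell,i}(t)>r\iff d(F_\ell(t,r),i)>2r.
\label{eq:beta}
\end{align}
The function $\Phi_\ell$ is deterministic. Its argument $O$ will be the set of receivers that hold $\ell$ under a benchmark.

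\begin{proposition}[Initial and Final Values]
\label{prop:initial}
We have $\Phi_\ell(t,\emptyset)<\infty$ and $\Phi_\ell(t,\emptyset)\to0$ as $t\to\infty$. Moreover,
\begin{align}
\sum_\ell\Phi_\ell(g_\ell+1,\emptyset)\ge\frac1{12}\sum_t\E X(t).
\end{align}
\end{proposition}

\begin{proof}
Let $N_{\ell,i}$ count the ticks of $\ell$ at whose beginning $i$ does not hold $\ell$. By Lemma~\ref{lem:action}, $\E N_{\ell,i}<\infty$. Also $\beta_{\ell,i}(t)\le N_{\ell,i}$, and $\beta_{\ell,i}(t)=0$ once $i$ holds $\ell$. Dominated convergence gives the first two claims.

Summing over the versions held by the transmitter gives $\sum_\ell a_\ell A_\ell\ge X^2/2$, and so $\sum_\ell a_\ell\gamma_\ell\ge X/2$. The coin shows tails with probability $1/2$. Therefore
\begin{align}
\sum_{\ell,i}w_i\,\E N_{\ell,i}\ge\frac14\sum_t\E X(t).
\label{eq:ticks}
\end{align}

Ticks are selected before their gossip outcomes. Hence the rounds at ticks $r+1,\ldots,3r$ of $\ell$ are independent gossip rounds, independent of $F_\ell(g_\ell+1,r)$. If $N_{\ell,i}\ge3r+1$, these $2r$ rounds failed to bring $\ell$ from that set to $i$. Lemma~\ref{lem:metric}(a) and \eqref{eq:beta} give
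\begin{align}
\E N_{\ell,i}\le3\sum_{r\ge0}\Prob(N_{\ell,i}\ge3r+1)\le3\sum_{r\ge0}\Prob\big(\beta_{\ell,i}(g_\ell+1)>r\big)=3\,\E\beta_{\ell,i}(g_\ell+1).
\end{align}
Combining this with \eqref{eq:ticks} proves the last claim.
\end{proof}

\begin{proposition}[Effect of Time and Gossip]
\label{prop:drift}
Let $t>g_\ell$, and let $O'$ result from $O$ by one gossip round. Then
\begin{align}
\Phi_\ell(t,O)-\Phi_\ell(t+1,O)\le w(O^c),\qquad
\Phi_\ell(t,O)-\E\Phi_\ell(t,O')\le2\kappa\,w(O^c).
\end{align}
\end{proposition}

\begin{proof}
Receivers in $O$ contribute zero to every term. A slot contains at most one tick of $\ell$, so $F_\ell(t+1,r)\subseteq F_\ell(t,r+1)$. Hence $\beta_{\ell,i}(t)\le\beta_{\ell,i}(t+1)+1$, which gives the first bound. For the second, apply Lemma~\ref{lem:metric}(b) to
\begin{align}
\min\{d(O,i),\beta\}-\min\{d(O',i),\beta\}\le\sum_{r\ge0}\one\{d(O',i)\le r<d(O,i)\}.
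\end{align}
\end{proof}

The next result is the main step. It bounds the benefit of a single transmission, summed over all versions and all distances, wherever that transmission is aimed.

\begin{proposition}[Effect of a Transmission]
\label{prop:jump}
For every slot $t$, receiver $j$, and sets $O_\ell\subseteq[n]$,
\begin{align}
p_j\sum_{\ell:\,g_\ell<t}\big[\Phi_\ell(t,O_\ell)-\Phi_\ell(t,O_\ell\cup\{j\})\big]\le2\kappa\big(\E A(t)+\Ctx\big).
\label{eq:jump}
\end{align}
\end{proposition}

\begin{proof}
Adding $j$ to $O_\ell$ lowers $\min\{d(O_\ell,i),\beta_{\ell,i}(t)\}$ by at most $\sum_{r\ge0}\one\{d(j,i)\le r<\beta_{\ell,i}(t)\}$. Suppose that $d(j,i)\le r<\beta_{\ell,i}(t)$. Then $F_\ell(t,r)$ misses $B(j,r)$, since a common point would lie within distance $2r$ of $i$, contrary to \eqref{eq:beta}. Thus the sum in \eqref{eq:jump} is at most
\begin{align}
\E\sum_{\ell:\,g_\ell<t}\ \sum_{r\ge0}w(B(j,r))\,\one\{F_\ell(t,r)\cap B(j,r)=\emptyset\}.
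\label{eq:balls}
\end{align}

Condition on $d$ and on the history of $\PP$ before slot $t$. Split the versions with $g_\ell<t$ into two groups. The first consists of those held by the transmitter at the beginning of slot $t$; for this group put $t_0=t$. The second consists of the rest; for this group let $t_0$ be the slot after the next sample. Fix a nonempty group, and let $L$ be its newest version. No member ticks in slots $t,\ldots,t_0-1$. From $t_0$ on, the transmitter holds all members, and $L$ ticks whenever any member does.

For $\tau\ge t_0$, let $r(\tau)$ be the number of ticks of $L$ in slots $t,\ldots,\tau-1$. Put $S(\tau)=B(j,r(\tau))$, and let $M(\tau)$ be the number of members $\ell$ with $I_\ell(\tau)\cap S(\tau)=\emptyset$. These quantities are known at the beginning of slot $\tau$. If $\tau$ is the $(r+1)$-th tick of $L$ from slot $t$ on, then $F_\ell(t,r)\supseteq I_\ell(\tau)$ for every member $\ell$. So the group contributes to \eqref{eq:balls} at most
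\begin{align}
\E\sum_{\tau\ge t_0}\one\{L\text{ ticks in }\tau\}\,w(S(\tau))M(\tau)
&=\E\sum_{\tau\ge t_0}\frac{\gamma_L(\tau)}2\,w(S(\tau))M(\tau)\nonumber\\
&\le\big(A(t)+\Ctx\big)\,\E\sum_{\tau\ge t_0}\frac{w(S(\tau))M(\tau)}{2(X(\tau)+\Ctx)}.
\label{eq:group}
\end{align}
Here we used $A_L(\tau)\le A_L(t)\le A(t)$, and terms with $M(\tau)=0$ are zero.

Every $i\in S(\tau)$ lacks at least $M(\tau)$ versions that the transmitter holds, so $v_i-v_{tx}\ge M(\tau)$. Let $\mathcal E_\tau$ be the event that $M(\tau)>0$ and $\PP$ transmits successfully to a receiver in $S(\tau)$ in slot $\tau$. Given the past, its probability is at least $p_{\min}=\min_ip_i$ times the last fraction in \eqref{eq:group}. After $\mathcal E_\tau$, a receiver in $S(\tau)$ holds the whole group. The sets $S$ only grow, so $M$ is zero from then on. Hence at most one $\mathcal E_\tau$ occurs, and the last expectation in \eqref{eq:group} is at most $1/p_{\min}$.

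Adding the two groups, removing the conditioning, and using $p_j\le\kappa p_{\min}$ proves \eqref{eq:jump}.
\end{proof}

\section{Guarantee for Arbitrary Sources}

\begin{theorem}[Arbitrary Sources]
\label{thm:arb}
On every $\kappa$-balanced network, for every finite sequence and every light benchmark $\sigma$,
\begin{align}
J^\PP\le114\,\kappa\,J^\sigma .
\end{align}
\end{theorem}

\begin{proof}
Let $O_\ell(t)$ be the set of receivers holding $\ell$ under $\sigma$ at the beginning of slot $t$. Then $O_\ell(g_\ell+1)=\emptyset$ and
\begin{align}
\Jage^\sigma=\sum_\ell\sum_{t>g_\ell}\E\,w\big(O_\ell(t)^c\big).
\end{align}
Let $x_t\le1/(48\kappa)$ be the probability that $\sigma$ transmits in slot $t$.

We pass from $\Phi_\ell(t,O_\ell(t))$ to $\Phi_\ell(t+1,O_\ell(t+1))$ by changing first the set and then the time. Condition on the history of $\sigma$ and on its action in slot $t$. The link outcomes of slot $t$ are independent of both. If the slot is a gossip slot, Proposition~\ref{prop:drift} bounds the effect of changing the set. If $\sigma$ transmits to $j$, then with probability $p_j$ it adds $j$ to some of the sets $O_\ell(t)$ with $g_\ell<t$. Every bracket in \eqref{eq:jump} is nonnegative, so Proposition~\ref{prop:jump} applies. Changing the time costs at most $w(O_\ell(t)^c)$ in either case. Therefore
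\begin{align}
\sum_{\ell:\,g_\ell<t}\E\big[\Phi_\ell(t,O_\ell(t))-\Phi_\ell(t+1,O_\ell(t+1))\big]
\le3\kappa\sum_{\ell:\,g_\ell<t}\E\,w\big(O_\ell(t)^c\big)+2\kappa x_t\big(\E A(t)+\Ctx\big).
\end{align}
Sum over $t$. Since $0\le\Phi_\ell(t,O)\le\Phi_\ell(t,\emptyset)$, Proposition~\ref{prop:initial} gives
\begin{align}
\frac1{12}\sum_t\E X(t)\le3\kappa\Jage^\sigma+2\kappa\Jtx^\sigma+\frac1{24}\Jage^\PP .
\end{align}
Multiplying by $12$ and adding Lemma~\ref{lem:sampling} yields $\Jage^\PP\le38\kappa J^\sigma+\frac12\Jage^\PP$. By Lemma~\ref{lem:action}, $\Jage^\PP$ is finite. Hence $\Jage^\PP\le76\kappa J^\sigma$ and $J^\PP\le114\kappa J^\sigma$.
\end{proof}

\section{Guarantee for the Average-Cost MDP}
\label{sec:avg}

The optimal policy of the MDP need not be light. For a Bernoulli source, however, any policy can be made light at a bounded loss.

\begin{proposition}[Slowing Down a Policy]
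\label{prop:slow}
Let the source be Bernoulli, let $\pi$ be an MDP policy with $\rho^\pi<\infty$, let $m\ge2$ be an integer, and let $\epsilon>0$. There is a benchmark $\sigma$ that does not use future source values, transmits with probability at most $2/m$ in each slot for every source sequence, and satisfies
\begin{align}
\rho^\sigma\le(4m^2+9m)(\rho^\pi+\epsilon).
\end{align}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:slow}.
\end{proof}

\begin{theorem}[Constant-Factor Optimality]
\label{thm:avg}
There is an absolute constant $K$ such that, on every $\kappa$-balanced network, for all weights, all costs $C_s,\Ctx\ge0$, and every Bernoulli source,
\begin{align}
\rho^\PP\le K\kappa^3\rho^\star .
\end{align}
\end{theorem}

\begin{proof}
Take $\pi$ with $\rho^\pi<\infty$ and $m=\lceil96\kappa\rceil\le97\kappa$. The benchmark $\sigma$ of Proposition~\ref{prop:slow} is light. Its expected cost over the first $2H$ slots is $O(H)$. So for every large $H$ there is an integer $H'\in[H,H+\sqrt H]$ at which its expected total age is $O(\sqrt H)$.

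Delete all versions generated in slots $H'$ and later. This does not change the cost of $\PP$ in the first $H$ slots. On the resulting finite sequence, follow $\sigma$ before slot $H'$ and then sample once. After that, serve the receivers in turn, transmitting with probability $1/(48\kappa)$ per slot, until each has had one success. This benchmark is light. Its final phase has finite expected length, independent of the state and of $H$, and so adds $O(\sqrt H)$ to the expected cost.

Apply Theorem~\ref{thm:arb} conditionally on the source, take expectations, divide by $H$, and let $H\to\infty$. This gives
\begin{align}
\rho^\PP\le114\kappa\,\rho^\sigma\le114\kappa(4m^2+9m)(\rho^\pi+\epsilon).
\end{align}
Let $\epsilon\to0$ and take the infimum over $\pi$.
\end{proof}

\begin{remark}
The proof gives $K=5\times10^6$, which has no value as a numerical estimate. The content of Theorem~\ref{thm:avg} is that one fixed rule has the optimal order of cost, uniformly in the size, topology, link strengths, source rate and costs. The next section obtains small constants when the channel is not shared.
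\end{remark}

\section{A Distributed Policy for Poisson Gossip}

We now use continuous time, as in \cite{Yates,MM}. Receiver $j$ passes its version to $i$ at the points of an independent Poisson process of rate $\lambda_{ji}$, and we assume $\lambda_{ji}=\lambda_{ij}$. This includes push gossip on a regular graph when every receiver has the same total rate and chooses a neighbor uniformly. Finitely many versions are generated at arbitrary times $g_1\le g_2\le\cdots$.

Samples and transmissions are instantaneous, may occur at any time, and do not interrupt gossip. Each transmission succeeds with the same probability $p>0$. The cost is $\int A(t)\,dt$ plus the action costs. A benchmark again knows the network, the whole source sequence, and past link outcomes. There is no limit on how often it transmits.

In this model, $\PP$ samples at rate $Y/C_s$, and receiver $i$ requests a transmission at rate
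\begin{align}
\theta\,w_i(v_i-v_{tx})/\Ctx .
\end{align}
Thus a receiver needs only its own weight, its own lag behind the transmitter, and the price of a transmission.

\begin{theorem}[Poisson Gossip]
\label{thm:poisson}
Let $\lambda_{ij}=\lambda_{ji}$ for all $i\ne j$, let all direct links have the same reliability, and let $\Ctx>0$. The following hold for every finite sequence and every benchmark $\sigma$.
\begin{enumerate}
\item[(a)] If $C_s>0$ and $\theta=1$, then $J^\PP\le10J^\sigma$.
\item[(b)] If the transmitter always has the current version at no cost, and $\theta=1/\sqrt2$, then $J^\PP\le(3+2\sqrt2)J^\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $b=2$ in case (a) and $b=1$ in case (b). We first show that, for every $\Gamma\ge1$,
\begin{align}
\frac1{\Gamma+2}\,\E\int X(t)\,dt\le\Jage^\sigma+\frac b{\Gamma\theta}\Jtx^\sigma .
\label{eq:pmain}
\end{align}
Run $\PP$ and $\sigma$ independently. The sampling times of $\PP$ do not depend on gossip or on requests, so we condition on them. Let $h_\ell\ge g_\ell$ be the time at which its transmitter obtains $\ell$.

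Let $d$ now be an independent shortest-path metric with independent exponential lengths of rates $\lambda_{jk}$. Trace gossip backward from receiver $i$ for a duration $x$. The set of receivers that can reach $i$ grows as a Markov chain, in which $j\notin S$ joins $S$ at rate $\sum_{k\in S}\lambda_{jk}$. By memorylessness, the balls $B(i,x)$ form the same chain, as in \cite{MM}.

Fix $\ell$, $i$ and $r>0$, and put $F=I_\ell(h_\ell+\Gamma r)$. Considering only the gossip of $\PP$ in the following $2r$ time units gives
\begin{align}
\Prob\big(i\notin I_\ell(h_\ell+(\Gamma+2)r)\big)\le\Prob\big(d(F,i)>2r\big).
\label{eq:plate}
\end{align}

For $0\le x\le r$, let $R(x)$ be the set of receivers that reach $i$ through the gossip of $\sigma$ during $(g_\ell+r-x,\,g_\ell+r]$. Take one more independent family of gossip processes, and let $T_x(S)$ be the set obtained by tracing them backward from $S$ for a duration $x$. This set increases with $x$ and with $S$. The pair $(R(x),T_x(R(x)))$ has the law of $(B(i,x),B(i,2x))$. In particular, the right side of \eqref{eq:plate} is the probability that $T_r(R(r))$ misses $F$.

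Suppose that this happens, and that $i\in O_\ell(g_\ell+r)$, i.e., $i$ holds $\ell$ under $\sigma$ at time $g_\ell+r$. Then $\sigma$ transmitted successfully to some $j$ at some time $t\in[g_\ell,g_\ell+r]$ such that, with $x=g_\ell+r-t$,
\begin{align}
j\in R(x)\qquad\text{and}\qquad T_x(R(x))\cap F=\emptyset .
\label{eq:pevent}
\end{align}
The event \eqref{eq:pevent} does not involve the gossip of $\sigma$ up to time $t$. By the strong Markov property, its probability given the history of $\sigma$ at the transmission is $\Prob(d(j,i)\le x,\ d(F,i)>2x)$. By the triangle inequality, this last event implies that $i\in B(j,x)$ and that $F$ misses $B(j,x)$.

Put $t_\ell=\max\{t,h_\ell\}$. Since $h_\ell+\Gamma r=h_\ell+\Gamma(t-g_\ell)+\Gamma x\ge t_\ell+\Gamma x$, we have $F\supseteq I_\ell(t_\ell+\Gamma x)$. Now take a union bound over the transmissions $(t,j)$ of $\sigma$, multiply by $w_i$, sum over $i$ and $\ell$, and integrate over $r$. With \eqref{eq:plate}, this gives
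\begin{align}
\frac1{\Gamma+2}\,\E\int X(t)\,dt&\le\Jage^\sigma+p\,\E\sum_{(t,j)}\Psi(t,j),\label{eq:psum}\\
\Psi(t,j)&\triangleq\E\sum_{\ell:\,g_\ell\le t}\int_0^\infty w(B(j,x))\,\one\{I_\ell(t_\ell+\Gamma x)\cap B(j,x)=\emptyset\}\,dx .
\end{align}

For $g_\ell\le t$, the time $t_\ell$ is either $t$ or the first sampling time of $\PP$ after $t$. In case (b) it is always $t$. So these versions form at most $b$ groups with a common value $t_0$. Fix a group and condition on $d$. For $\tau\ge t_0$, put $S(\tau)=B(j,(\tau-t_0)/\Gamma)$, and let $M(\tau)$ count the members $\ell$ with $I_\ell(\tau)\cap S(\tau)=\emptyset$. The group contributes $\Gamma^{-1}\E\int_{t_0}^\infty w(S(\tau))M(\tau)\,d\tau$ to $\Psi(t,j)$.

Successful requests from $S(\tau)$ occur at rate at least $p\theta\,w(S(\tau))M(\tau)/\Ctx$, and the first one makes $M$ zero forever. Hence the expected integral is at most $\Ctx/(p\theta)$. Thus $p\Psi(t,j)\le b\Ctx/(\Gamma\theta)$, and \eqref{eq:psum} gives \eqref{eq:pmain}.

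The expected transmission cost of $\PP$ is $\theta\,\E\int X$. In case (b), take $\Gamma=\sqrt2$ to obtain
\begin{align}
J^\PP\le\big(1+1/\sqrt2\big)\big(2+\sqrt2\big)J^\sigma=(3+2\sqrt2)J^\sigma .
\end{align}

In case (a), take $\Gamma=2$ to obtain $\E\int X\le4(\Jage^\sigma+\Jtx^\sigma)$. To bound $\E\int Y$, remove the conditioning on the sampling times, and batch the versions by the sample of $\sigma$ that first acquires them. Until that sample, a batch contributes no more to $\int Y$ than to the age cost of $\sigma$. If it then contributes $y>0$ to $Y$, policy $\PP$ samples at rate at least $y/C_s$, so the batch adds at most $C_s$ in expectation. Hence $\E\int Y\le\Jage^\sigma+J_s^\sigma$. The expected sampling cost of $\PP$ is $\E\int Y$. Therefore $J^\PP=2\,\E\int X+2\,\E\int Y\le10J^\sigma$.
\end{proof}

\section{Limits of Serve-Oldest and Topology-Blind Policies}

We return to the slotted model. Serving an oldest receiver is optimal when all links are identical \cite{HA}. On reciprocal networks it is not even approximately optimal.

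\begin{proposition}[Serve-Oldest Can Be Far from Optimal]
\label{prop:oldest}
There are $1$-balanced networks with $w_i=p_i=\alpha=1$ and $C_s=\Ctx=0$ on which every policy that transmits only to receivers of maximum VAoI has average cost $\Omega(\sqrt n/\log n)\,\rho^\star$.
\end{proposition}

\begin{proof}
Let $n=k^2+k$. Take a cluster of $k^2$ receivers with $q_{ji}=1/(k^2-1)$ between members, and $k$ isolated receivers. Push gossip informs a complete graph on $N$ vertices in $O(\log N)$ expected rounds \cite{DK}. So one member informs the cluster in at most $c\log_2k$ expected rounds, for an absolute integer $c$.

Repeat three actions: sample, serve a fixed cluster member, and serve the next isolated receiver in cyclic order. Cluster members then have expected VAoI $O(\log k)$, and isolated receivers have VAoI $O(k)$. Thus $\rho^\star=O(k^2\log k)$.

Now consider a serve-oldest policy. At most one isolated receiver is served per slot, so from slot $k$ on, one of them always has VAoI at least $k$. Fix a later window of $k$ slots. Call a cluster member \emph{recent} if it holds a version generated in the window. A recent member has VAoI below $k$ and is not served in the window. By Markov's inequality, with probability at least $1/2$ the following holds: once some member is recent, all members become recent within $2c\log_2k$ gossip rounds.

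On this event, the window contains an interval of length $\Omega(k)$ in which at most half of the cluster obtains a version generated in that interval. There are three cases.
\begin{itemize}
\item If no member is recent after the first quarter, take that quarter.
\item If all members are recent after the first half, take the second half, in which no member is served.
\item Otherwise, the second quarter has at most $2c\log_2k$ gossip slots. Split it into $4c$ nearly equal intervals, and take one with at most $\frac12\log_2k$ gossip slots. A transmission adds at most one holder and a gossip round at most doubles their number. So at most $k^{3/2}\le k^2/2$ members obtain a version from this interval.
\end{itemize}
During the second half of the interval, half of the cluster has VAoI $\Omega(k)$. Each window therefore costs $\Omega(k^4)$ in expectation, and the average cost is $\Omega(k^3)$.
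\end{proof}

Call a policy \emph{topology-blind} if it observes only the history of states and its own actions, and knows everything except the $q_{ji}$. No such policy satisfies the $\kappa=1$ conclusion of Theorem~\ref{thm:arb} under only one of the two link assumptions.

\begin{proposition}[Both Link Assumptions Are Needed]
\label{prop:necessary}
Let the source generate a single version, in slot $0$. Consider either (a) the networks with equal direct links, or (b) the networks with reciprocal gossip links. In each class there are weights and costs for which every topology-blind policy, on some network, costs $\Omega(n)$ times as much as a benchmark that transmits with probability at most $1/48$ per slot.
\end{proposition}

\begin{proof}
(a) Let $p_i=w_i=1$, $C_s=0$ and $\Ctx=n^2$. Choose a hub $h$ uniformly, put $q_{hi}=1/(n-1)$ for $i\ne h$, and let all other $q_{ji}$ be zero. A benchmark that samples and then serves only $h$ pays $O(n^2)$. A policy of finite cost must serve $h$. Until it does, the states do not distinguish the unserved receivers. A topology-blind policy therefore makes at least $n/2$ transmissions on average, and pays at least $n^3/2$.

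(b) Let $C_s=\Ctx=0$, $w_1=1$ and $p_1=1/n$. For $i>1$, let $w_i=n^{-2}$ and $p_i=1$. The only gossip link is $q_{1h}=q_{h1}=1$, for a uniform $h>1$. A benchmark that serves $h$ first and then the other receivers $i>1$ pays $O(1)$. Receiver $1$ stays stale until a transmission to it succeeds or $h$ is served, and until then the states do not distinguish the unserved candidates for $h$. By a union bound, this happens within $n/4$ slots with probability at most $n/(4(n-1))\le1/2$. So a topology-blind policy pays $\Omega(n)$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:necessary} concerns finite sequences. It does not rule out learning an unbalanced network over a long run of a Bernoulli source.
\end{remark}

\section{Conclusion}

With reciprocal gossip links and equal direct links, the current ages carry enough information to control freshness within a constant factor. Serving receivers in proportion to their lag has the optimal order of average cost in the shared-channel MDP with a Bernoulli source, on every topology. The same rule is competitive on arbitrary version sequences, against light benchmarks on a shared channel and against all benchmarks under Poisson gossip without blocking.

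Three questions remain open. The first is the true constant in Theorem~\ref{thm:avg}. The second is whether Theorem~\ref{thm:arb} holds without the restriction to light benchmarks. The third is whether the argument extends to gossip graphs that change over time, where a single random metric is no longer available.

\appendices

\section{Proof of Lemma~\ref{lem:sampling}}
\label{app:sampling}

We may assume $J^\sigma<\infty$, so that $\sigma$ acquires every version. Run $\sigma$ independently of $\PP$ and condition on its sampling slots. Consider the batch of versions that it first acquires in slot $\tau$, and let $z$ be its size. No receiver holds a member $\ell$ at the beginning of slots $g_\ell+1,\ldots,\tau+1$. So $\ell$ contributes at least $W(\tau-g_\ell+1)$ to the age cost of $\sigma$.

Under $\PP$, version $\ell$ contributes at most $W(\tau-g_\ell)$ to $\sum_{t\le\tau}Y(t)$. Let $y\le Wz$ be the contribution of the batch to $Y(\tau+1)$. It stays constant until $\PP$ next samples. If $y>0$, then $\PP$ samples with probability at least $y/(2(y+C_s))$ in each slot until then. The batch therefore adds at most $2(y+C_s)\le2Wz+2C_s$ in expectation from time $\tau+1$ on. Its expected total contribution is at most
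\begin{align}
\sum_{\ell\text{ in the batch}}W(\tau-g_\ell+2)+2C_s\le2\sum_{\ell\text{ in the batch}}W(\tau-g_\ell+1)+2C_s .
\end{align}
Sum over the batches and take expectations. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:metric}}
\label{app:metric}

Condition on $B(i,0),\ldots,B(i,r)$, and write $S=B(i,r)$. For $k\in S$ and $j\notin S$, the conditioning says only that the length of $\{j,k\}$ exceeds $r-d(i,k)$. These lengths remain independent. By memorylessness, each $j\notin S$ enters $B(i,r+1)$ independently, with probability
\begin{align}
1-\prod_{k\in S}\big(1-\underline q_{jk}\big).
\label{eq:join}
\end{align}

(a) Trace the $r$ gossip rounds backward from $i$. The set of receivers that can reach $i$ starts at $\{i\}$. When it equals $S$, the preceding round adds each $j\notin S$ independently with probability $\sum_{k\in S}q_{jk}$. This probability increases with $S$ and is at least \eqref{eq:join}. The two chains can therefore be coupled so that the traced set always contains the ball. If the traced set misses $O$ after $r$ steps, so does $B(i,r)$.

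(b) The sum is zero if $i\in O$. Otherwise, condition on $B(i,r)=S$ with $S\cap O=\emptyset$, and put $\eta=\sum_{j\in O,k\in S}\underline q_{jk}$. By a union bound, $O'$ meets $S$ with probability at most $\min\{1,\kappa\eta\}$. By \eqref{eq:join}, $B(i,r+1)$ meets $O$ with probability at least $1-e^{-\eta}\ge\frac12\min\{1,\eta\}$. Hence
\begin{align}
\Prob\big(d(O',i)\le r<d(O,i)\big)\le2\kappa\,\Prob\big(d(O,i)=r+1\big).
\end{align}
Summing over $r$ proves the claim. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:slow}}
\label{app:slow}

The benchmark runs two slowed simulations of $\pi$. A short one reacts to each new version, and a long one delivers what the short one misses.

\emph{Construction.} Divide time into frames $0,1,\ldots$ of $m$ slots. In each frame, choose two distinct slots uniformly and assign one to each simulation. Idle in all unused slots. Thus each slot carries a transmission with probability at most $2/m$.

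Each simulation has its own private Bernoulli source. To \emph{replay} a simulated slot is to take its action in the real system and feed the real link outcomes to the simulation. The following property holds by induction over replayed slots:
\begin{quote}
($*$) If a simulated node holds a version whose generation slot was replayed in frame $f$, then the corresponding real node holds every real version from frames before $f$.
\end{quote}
Indeed, a simulated sample is a real sample, each simulated delivery is a real delivery, and real nodes never lose a version.

The \emph{long simulation} replays slot $f$ of one run of $\pi$ in frame $f$.

For the \emph{short simulation}, fix a large integer $H$. After each frame $f$ that contains a real version, abandon the current short simulation and start a new one. Draw $g$ uniformly from $\{0,\ldots,H-1\}$, simulate $\pi$ privately in the slots before $g$, and let the simulated source generate a \emph{tagged} version in slot $g$. Let $g+G$ be the slot of the next simulated version. Replay slots $g,\ldots,g+G-1$ in frames $f+1,\ldots,f+G$, unless the simulation is abandoned first. For the analysis, continue it privately once the replay stops, so that its law does not depend on the real source.

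\emph{Cost of a short simulation.} Let $g+D_i$ be the slot in which simulated receiver $i$ obtains the tagged version, so $D_i\ge1$. Put $\mu_i=\E\min\{D_i,G\}$, and let $\zeta$ be the expected action cost in slots $g,\ldots,g+G-1$. The expected age cost of the tagged version in these slots is $\sum_iw_i\mu_i$.

In a run of $\pi$, the intervals from one version to the next are disjoint. Those starting before slot $H$ extend beyond the first $H$ slots by at most $1/\alpha$ slots in expectation. Hence $\alpha H(\zeta+\sum_iw_i\mu_i)$ is at most the expected cost of $\pi$ in the first $H$ slots plus $(W+C_s+\Ctx)/\alpha$. We choose $H$ so large that
\begin{align}
\alpha\Big(\zeta+\sum_iw_i\mu_i\Big)\le\rho^\pi+\epsilon .
\label{eq:short}
\end{align}
Short simulations start at rate at most $\alpha$ per slot, so their actions cost at most $\alpha\zeta$ per slot.

\emph{Prompt versions.} Call a real version from frame $f$ \emph{prompt} for $i$ if the simulation started after that frame has $D_i<G$, and frames $f+1,\ldots,f+D_i$ contain no real version. By ($*$), a prompt version reaches $i$ by frame $f+1+D_i$. It is missing at $i$ for at most $m(D_i+2)\le3m\min\{D_i,G\}$ slots. Prompt versions therefore cost at most $3m\alpha\sum_iw_i\mu_i$ per slot.

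The event $\{D_i\ge k,\,G\ge k\}$ is determined before simulated slot $g+k$. So $\Prob(G\le D_i)=\alpha\sum_{k\ge1}\Prob(D_i\ge k,\,G\ge k)=\alpha\mu_i$. The probability that $D_i<G$ and a real version arrives in the $D_i$ frames above is at most $m\alpha\mu_i$. Thus a given real version fails to be prompt for $i$ with probability at most
\begin{align}
\chi_i=\min\{1,(m+1)\alpha\mu_i\}.
\end{align}

\emph{Other versions.} Let $\hat v_i(f)$ be the VAoI of $i$ at the beginning of slot $f$ of the long simulation. Let $N(a)$ count its versions in the preceding $a$ slots. Let $\Delta$ be the largest $a\le f$ such that simulated receiver $i$ holds none of these versions. Then $N(\Delta)\le\hat v_i(f)$.

The process $e^{\alpha a/2-N(a)}$ is a supermartingale in $a$, because $e^{\alpha/2}(1-\alpha(1-1/e))\le1$. By the maximal inequality, $Z=\max_{0\le a\le f}(\alpha a/2-N(a))$ satisfies $\Prob(Z\ge x)\le e^{-x}$, and so $\E Z\le1$. Therefore
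\begin{align}
\alpha\,\E\Delta\le2\,\E\hat v_i(f)+2 .
\end{align}

By ($*$), every real version missing at $i$ during frame $f$ comes from one of the frames $f-\Delta-1,\ldots,f$. The two simulations use different slots, so $\Delta$ is independent of the real source and of the short simulations. Hence, in any slot of frame $f$, the expected number of missing versions that are not prompt for $i$ is at most
\begin{align}
m\alpha\chi_i(\E\Delta+2)\le m\chi_i\big(2\,\E\hat v_i(f)+4\big)\le2m\,\E\hat v_i(f)+4m(m+1)\alpha\mu_i .
\end{align}
Multiply by $w_i$, sum over $i$, and average over time. The terms $2m\,\E\hat v_i(f)$, together with the actions of the long simulation, cost at most $2m\rho^\pi$ per slot. Collecting all terms and using \eqref{eq:short},
\begin{align}
\rho^\sigma\le2m\rho^\pi+\alpha\zeta+(4m^2+7m)\,\alpha\sum_iw_i\mu_i\le(4m^2+9m)(\rho^\pi+\epsilon).
\end{align}
\hfill$\blacksquare$

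\end{document}
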